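# The Price of Finite Groundings via Nogoods: Wolf, Goat, Cabbage, and $n$ Stones

Claude

*Autonomous unpublished manuscript*

## Abstract

Answer set programs with function symbols can often be grounded finitely by discarding *forbidden* atoms, which occur in no answer set. Gerlach, Carral, and Hecher proposed this technique, applied it to the wolf, goat, and cabbage puzzle, and asked for efficient checks for such atoms. We add $n$ harmless stones to their puzzle. The resulting program is frugal and non-proliferous, and a step bound grounds it in time $2^{O(n)}$. Without the bound, their grounder needs $2^{2^n/n^{O(1)}}$ steps to terminate, both with their own check and with any check based on ground nogood learning. The lower bound is unconditional and holds however deep the check chooses to cut. For the underlying proof system, it is tight up to a polynomial factor in the exponent. We also prove a doubly exponential bound for cutting planes over atoms and single-item auxiliary variables. Finally, non-ground nogoods admit refutations of size $2^{O(n)}$, but only if some nogood has $2^n/n^{O(1)}$ variables.

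## 1 Introduction

Most systems for answer set programming (ASP) instantiate a program before they solve it. With function symbols, instantiation may go on forever, so encodings usually carry an explicit bound on their terms. Gerlach, Carral, and Hecher [2024] suggest an alternative. Their procedure GroundNotForbidden discards atoms that occur in no answer set. With a perfect check for these *forbidden* atoms, it terminates on every program that has finitely many answer sets, all of them finite. No perfect check is computable. They therefore give a sufficient check, IsForbidden, and leave efficient checks to future work.

**Example 1.** A farmer ferries a wolf, a goat, and a cabbage across a river. The encoding of Gerlach et al. rules out plans that visit a state twice:

$$
\begin{aligned}
\mathit{change}(N,M)&\leftarrow \mathit{pos}(X,B,N),\mathit{pos}(X,C,M),\mathit{opp}(B,C),\mathit{lt}(N,M).\\
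\mathit{redundant}&\leftarrow \mathit{pos}(X,B,N),\mathit{pos}(X,B,M),\mathit{lt}(N,M),\neg\mathit{change}(N,M).\\
&\leftarrow\mathit{redundant}.
\end{aligned}
$$

All atoms about late time points are then forbidden, so the step bound can be dropped. Now put $n$ stones on the bank. The farmer may carry them, but they eat nothing and play no part in the goal. The usual seven crossings still solve the puzzle. There are $2^{n+4}$ states, so no atom about time $2^{n+4}$ or later is needed.

We show that this last observation is prohibitively expensive for the usual inference methods of ASP. To stop, a grounder has to prove a pigeonhole principle about walks through the state space. Ground nogood reasoning needs almost as long for this, in the exponent, as listing all sequences of $2^{n+4}$ states.

**Related Work.** Research on finite groundings has concentrated on which programs have one [Calimeri et al., 2008] and on undecidability [Gerlach et al., 2024]. Undecidability says nothing about the family in Example 1, whose forbidden atoms are decidable. In proof complexity, pigeonhole principles are hard for resolution [Haken, 1985] and for ASP tableaux [Järvisalo and Oikarinen, 2008].

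The closest results concern the binary pigeonhole principle with $H$ holes and arbitrarily many pigeons. Dantchev et al. [2020] prove a bound of $2^{\Omega(H/\log H)}$ for resolution, and of $2^{H^{1-\delta}}$ for resolution on $k$-DNFs with $k=O(\log^{1/2-\varepsilon}H)$. Hrubeš and Pudlák [2017] and Beame and Whitmeyer [2025] prove exponential bounds for cutting planes. We reuse techniques from these works. Their pigeons are independent, however, whereas consecutive states of a plan are adjacent. Nor can we set aside private states to connect the pigeons, since the check may choose a depth far beyond the number of states. We overcome this with the non-blocking networks of Cantor [1971].

Repetition-free paths also underlie the recurrence diameter [Biere et al., 1999], whose exact computation is NExpTime-hard for succinct systems [see Abdulaziz and Berger, 2021]. Our bounds concern the proof of *any* upper bound on the path length, in a system where one is obvious. Shekhovtsov et al. [2026] prove resolution lower bounds for related Hamiltonian-type formulas on expander graphs.

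**Contributions.** All results concern the programs $P_n$ behind Example 1, for sufficiently large $n$.

- In Section 3, we turn terminating runs of the grounder into propositional refutations. This covers IsForbidden and ground nogood learning.
- In Section 4, we show that refutations by $k$-DNFs need $2^{2^n/n^{12k^2}}$ lines whenever $n^{12k^2}\le 2^n$, regardless of the depth at which the grounder stops.
- In Section 5, we consider two stronger methods. Linear inequalities over atoms and single-item formulas need $2^{2^{n/8}/n}$ lines. Non-ground nogoods give singly exponential refutations, but only with exponentially many variables. Grounding these refutations shows that the bound of Section 4 is nearly tight for fixed $k$.

Three proofs are deferred to the appendix.

## 2 Preliminaries

Logarithms are binary. For a word $z$, we write $z[p]$ for its $p$-th letter, and $z[{<}p]$ and $z[{>}p]$ for the parts before and after it. A *$k$-DNF* is a disjunction of *terms*, each a conjunction of at most $k$ literals. We allow infinitely many terms in ground $k$-DNFs. A *nogood* is a negated conjunction of literals, that is, a clause.

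**Answer Set Programming.** We consider normal programs with constraints. The set of ground instances of the rules of $P$ is $\mathsf{Ground}(P)$. A *model* is a set $I$ of ground atoms that satisfies these instances as implications. An atom is *founded* in $I$ if it can be derived, starting from the facts, using only instances none of whose negated atoms lies in $I$. An *answer set* is a model whose atoms are all founded.

Following Gerlach et al. [2024], a program is *frugal* if all its answer sets are finite, and *non-proliferous* if finitely many of them are finite. An atom is *forbidden* if it is in no answer set.

**Grounding with a Check.** A *check* is a procedure that *rejects* some forbidden atoms and no others. GroundNotForbidden maintains a set $A$ of atoms, initially empty. In each round, it visits all rule instances whose positive body is in $A$. If the check rejects the head, it outputs the body as a constraint. Otherwise, it outputs the instance and adds its head, if any, to $A$. It stops when $A$ no longer grows.

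## 3 From Groundings to Refutations

In this section, we define the programs $P_n$ and reduce our main result to a statement about proofs.

**Theorem 1.** *The programs $P_n$ differ only in $O(n)$ facts and are consistent, frugal, and non-proliferous. With a suitable check, GroundNotForbidden terminates on $P_n$ in time $2^{O(n)}$. With IsForbidden or any nogood check, it either does not terminate or takes at least $2^{2^n/n^{O(1)}}$ steps.*

Nogood checks are defined in Section 3.2. The theorem follows from Lemmas 1 to 3 and Theorem 2 with $k=5$.

### 3.1 The Puzzle with Stones

We use the encoding of Gerlach et al. without its step bound, and we spell out its built-in comparisons as rules. We identify $t\in\mathbb N$ with the numeral $s^t(0)$. The *passengers* are the wolf, the goat, the cabbage, and $n$ stones. The *items* are the passengers and the farmer.

**Definition 1.** The program $P_n$ has the facts $\mathit{opp}(\mathit{east},\mathit{west})$, $\mathit{opp}(\mathit{west},\mathit{east})$, $\mathit{eats}(\mathit{wolf},\mathit{goat})$, and $\mathit{eats}(\mathit{goat},\mathit{cabbage})$, a fact $\mathit{psg}(x)$ for each passenger, and a fact $\mathit{pos}(x,\mathit{west},0)$ for each item. Its rules are those of Example 1 and the following.

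```
eq(X,X)            ← pos(X,west,0).
lt(N,s(N))         ← pos(farmer,B,s(N)).
lt(N,s(M))         ← lt(N,M), pos(farmer,B,s(M)).
win(N)             ← pos(wolf,east,N), pos(goat,east,N), pos(cabbage,east,N).
winEnd             ← win(N).
                   ← ¬winEnd.
lose               ← pos(X,B,N), pos(Y,B,N), eats(X,Y), pos(farmer,C,N), opp(B,C).
                   ← lose.
goAlone(N)         ← pos(farmer,B,N), ¬takeSome(N), ¬win(N).
takeSome(N)        ← pos(farmer,B,N), psg(Y), pos(Y,B,N), ¬goAlone(N), ¬win(N).
transport(X,N)     ← takeSome(N), pos(X,B,N), pos(farmer,B,N), psg(X), ¬other(X,N).
other(X,N)         ← pos(X,B,N), transport(Y,N), ¬eq(X,Y).
pos(X,C,s(N))      ← transport(X,N), pos(X,B,N), opp(B,C).
pos(X,B,s(N))      ← pos(X,B,N), psg(X), ¬transport(X,N), ¬win(N).
pos(farmer,C,s(N)) ← pos(farmer,B,N), opp(B,C), ¬win(N).
```

A *state* maps items to banks. A *plan of length $T$* is a sequence $\pi=\sigma_0,\dots,\sigma_T$ of states such that:

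- all items start in the west;
- in each step, the farmer crosses alone or with one passenger from his bank;
- the goat is never left with the wolf or the cabbage without the farmer; and
- $\sigma_T$ is the first state with wolf, goat, and cabbage in the east.

A plan may repeat states.

**Definition 2.** For a plan $\pi$ of length $T$, the set $I_\pi$ consists of:

- the facts, $\mathit{eq}(x,x)$ for each item $x$, $\mathit{win}(T)$, and $\mathit{winEnd}$;
- $\mathit{pos}(x,\sigma_t(x),t)$ for each item $x$ and each $t\le T$;
- $\mathit{goAlone}(t)$ if the farmer crosses alone at time $t<T$;
- $\mathit{takeSome}(t)$, $\mathit{transport}(y,t)$, and $\mathit{other}(x,t)$ for all items $x\ne y$, if he carries $y$ at time $t<T$; and
- $\mathit{lt}(t,t')$ and $\mathit{change}(t,t')$ for *all* $t<t'\le T$.

**Lemma 1.** *Every $I_\pi$ is a model of $P_n$. Its unfounded atoms are the atoms $\mathit{change}(t,t')$ with $\sigma_t=\sigma_{t'}$. The answer sets of $P_n$ are the sets $I_\pi$ for plans $\pi$ without repeated states.*

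*Proof.* At each time $t<T$, whichever of $\mathit{goAlone}(t)$ and $\mathit{takeSome}(t)$ is in $I_\pi$ blocks the rule for the other. The $\mathit{other}$ atoms block every transport except the chosen one, and the $\mathit{pos}$ rules yield exactly $\sigma_{t+1}$. The atom $\mathit{win}(T)$ blocks further moves. No state triggers $\mathit{lose}$, and the $\mathit{change}$ atoms block $\mathit{redundant}$. Thus $I_\pi$ is a model. Since $\mathit{change}$ occurs in no positive body, induction on time shows that all other atoms are founded. An atom $\mathit{change}(t,t')$ is founded exactly if some item is on different banks at these times.

Conversely, take an answer set, and suppose that its $\mathit{pos}$ atoms at time $t$ describe a state, as they do for $t=0$. If $\mathit{win}(t)$ holds, no later $\mathit{pos}$ atom is founded. Otherwise, exactly one of $\mathit{goAlone}(t)$ and $\mathit{takeSome}(t)$ holds. In the second case, some passenger from the farmer's bank is transported, since otherwise no $\mathit{other}$ atom would block that rule. This transport blocks all others. So time $t+1$ describes a successor state. The three constraints now enforce a plan $\pi$ without repeated states, and the founded atoms are those of $I_\pi$. ∎

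Hence $P_n$ is consistent, frugal, and non-proliferous. Rejecting all atoms with a numeral of at least $2^{n+4}$ is a check, and it gives a grounding in time $2^{O(n)}$.

Let $a_m=\mathit{pos}(\mathit{farmer},b,m)$, where $b$ is $\mathit{west}$ for even $m$ and $\mathit{east}$ for odd $m$.

**Lemma 2.** *If GroundNotForbidden terminates on $P_n$, then its check rejects some $a_m$.*

*Proof.* Facts are not forbidden, since $P_n$ is consistent. The atom $a_0$ is a fact, and $a_{m+1}$ is the head of an instance whose positive body consists of $a_m$ and a fact. If no $a_m$ is rejected, all of them enter $A$. ∎

### 3.2 What a Check Has to Prove

Our proof system is deliberately generous. It may assume that the plan has a given length $T$, and it knows every property of such plans for free. Its only limitation is that each axiom may use the absence of repetitions for just one pair of time points.

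**Definition 3.** A propositional formula over ground atoms is *$T$-basic* if there are $t<t'\le T$ such that it holds in $I_\pi$ for every plan $\pi$ of length $T$ with $\sigma_t\neq\sigma_{t'}$. A *$T$-refutation* is a finite sequence of formulas, called *lines*, that ends in $\bot$. Each line is $T$-basic or a logical consequence of one or two earlier lines.

The atoms $\mathit{win}(T)$ and $a_m$ for $m\le T$ are $T$-basic. By Lemma 1, so is the clause expressing any rule instance. Moreover, for every set $U$ of atoms and every $a\in U$, the 5-DNF

$$
\neg a\ \vee\ \bigvee\{\text{body of } r \mid r\in\mathsf{Ground}(P_n)\text{ has its head, but no positive body atom, in } U\}\tag{1}
$$

is $T$-basic. To see this, choose the pair $(t,t')$ if $a=\mathit{change}(t,t')$ with $t<t'\le T$, and any pair otherwise. If $a\in I_\pi$, then $a$ is founded. The first atom of $U$ in its derivation supplies a true body in (1).

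Conflict-driven ASP solving applies resolution to completion and loop nogoods [Gebser et al., 2012]. These express the rule instances and the formulas (1), or weakenings of them, using a defined variable for each body. A *nogood check* rejects $a$ only after deriving a conflict by resolution from $a$ and such nogoods of $\mathsf{Ground}(P_n)$. It may instantiate lazily and use any heuristics, restarts, and learning scheme.

The *steps* of a nogood check include its resolution steps, also those reused from earlier calls. The steps of IsForbidden include its recursive calls and propagated literals.

**Lemma 3.** *If a nogood check or IsForbidden rejects $a_m$ within $\tau$ steps, then for every $T\ge m$ there is a $T$-refutation consisting of $O(\tau)$ 5-DNFs.*

*Proof.* For a nogood check, replace each body variable by its body, which has at most five literals. Every clause becomes a 5-DNF, and every initial clause becomes $T$-basic. Resolution steps remain sound. IsForbidden is treated in Appendix A. ∎

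## 4 A Lower Bound for Ground Reasoning

In this section, we show that refutations are long however large $T$ is.

**Theorem 2.** *Let $n$ be sufficiently large, let $T\ge n$ be odd, and let $k\geq 1$ satisfy $n^{12k^2}\le 2^n$. Every $T$-refutation consisting of $k$-DNFs has at least $2^{2^n/n^{12k^2}}$ lines.*

The proof has three parts. Lemma 4 lets the farmer write an arbitrary sequence of words with the stones. Lemma 5 shows that many pieces of such a plan can be fixed, in any order, without creating a repetition. Lemma 6 lets us assume that each line of a short refutation inspects only a few pieces.

### 4.1 Taking a Detour

Let $q=\lceil\log n\rceil+2$ and $d=n-2q-1$. We divide the stones into one *flag*, $q$ *clock pairs*, and $d$ *data stones*. The data stones spell a word in $\{0,1\}^d$, where $1$ means east. A clock pair with one stone on each bank stores a bit, which is flipped by exchanging the two stones. Fix a cyclic Gray code, that is, a cyclic ordering of $\{0,1\}^q$ in which neighbours differ in one bit.

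**Definition 4.** Let $z=(z_1,\dots,z_{2T})$ be a sequence of words in $\{0,1\}^d$, and let $z_0=0^d$. The plan $\pi(z)$ has three phases.

1. *Opening.* The farmer takes the goat east and returns alone. He does the same with one stone of each clock pair. Then he takes the flag east.
2. *Detour.* He proceeds in *frames* of three crossings. On the first crossing of a frame, he carries a data stone or nothing. On the other two, he exchanges the stones of one clock pair, advancing the clock along the Gray code.

   Two successive frames form a *slot*. Their first crossings go west and east, respectively. To *write* a bit to a data stone, he carries the stone on the appropriate one of these two crossings if it is on the wrong bank.

   A *period* consists of $2^{q-1}\ge 2d$ slots. The first $2d$ slots of period $i\ge1$ perform *sweeps* $2i-1$ and $2i$, where sweep $j$ writes $z_j[1],\dots,z_j[d]$ to data stones $1,\dots,d$. The remaining slots move no data stone.
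3. *Ending.* At time $T-5$, he is in the west and breaks off the detour. He takes the wolf east, the goat west, and the cabbage east, returns alone, and takes the goat east.

This is a plan of length $T$: it is the usual solution, with stones being moved while the goat waits in the east.

For $j\ne j'$ of equal parity, we say that sweeps $j$ and $j'$ *clash at* position $p$ if

$$
z_j[{<}p]=z_{j'}[{<}p]\quad\text{and}\quad z_{j-1}[{>}p]=z_{j'-1}[{>}p].
$$

**Lemma 4.**

*(a) Whether a given atom is in $I_{\pi(z)}$ depends on at most two bits of $z$, of the form $z_{j-1}[p]$ and $z_j[p]$. For the $\mathit{pos}$ atoms of a data stone, $p$ is the number of that stone. All other $\mathit{pos}$ atoms and all $\mathit{lt}$ and $\mathit{opp}$ atoms are independent of $z$.*

*(b) For every $T$-basic formula $F$, there are $j,j',p$ such that, for all $z$, if $F$ is false in $I_{\pi(z)}$, then sweeps $j$ and $j'$ clash at $p$.*

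*Proof.* (a) At any given time, the bank of data stone $p$ is determined by its old and new value in one sweep. The same holds for the cargo of a crossing in a slot that writes to this stone. Nothing else in Definition 2 depends on $z$.

(b) Let $t<t'$ witness that $F$ is $T$-basic, so that $F$ can only be false if $\sigma_t=\sigma_{t'}$. The states before the flag arrives in the east are pairwise distinct, as are the last five states. The flag and the wolf separate these two groups from each other and from the states of the detour. Hence a repetition is only possible within the detour.

Before and after the first crossing of a frame, the clock shows a word that identifies the frame within its period. The farmer's bank distinguishes these two moments. After the second crossing, exactly one clock pair is on a single bank. This pair and the other clock bits identify an edge of the Gray cycle, and thus again the frame. So a repetition requires $t$ and $t'$ to have the same offset in different periods. If they do not, $F$ is never false and the claim is vacuous.

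While sweep $j$ writes position $p$, the data stones before $p$ spell $z_j[{<}p]$, and those after $p$ spell $z_{j-1}[{>}p]$. Equal states thus give a clash at $p$. In the remaining slots of period $i$, the data stones spell $z_{2i}$, so equal states give a clash of two even sweeps at $d$. In both cases, the sweeps and the position depend only on $t$ and $t'$. ∎

### 4.2 Routing without Clashes

Let $\kappa=2k$, $c=\kappa+q+1$, and $\ell=d-c$. Under the assumptions of Theorem 2, we have $\ell\ge\kappa+5$. We restrict attention to sequences of the form

$$
z_{2i-1}=\gamma_i\,y_i,\qquad z_{2i}=\gamma_i\,x_i\qquad(1\le i\le T),
$$

where $\gamma_i\in\{0,1\}^c$ and $x_i,y_i\in\{0,1\}^\ell$. Let $x_0=0^\ell$. We call $x_i$ a *hub* and $(\gamma_i,y_i)$ *link $i$*. Intuitively, period $i$ travels from $x_{i-1}$ via $y_i$ to $x_i$ in copy $\gamma_i$ of a network. This is the layout of Cantor's network, and the next proof adapts the counting argument for it.

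The hubs and links with $i\ge1$ are the *blocks*. A *restriction* $\rho$ fixes exactly $\kappa$ bits in each block.

**Definition 5.** A *routing* for $\rho$ assigns values that agree with $\rho$ to some of the blocks. The hub $x_0$ always counts as assigned. We require that:

1. the assigned hubs are pairwise distinct;
2. if link $i$ is assigned, then so are its hubs $x_{i-1}$ and $x_i$; and
3. if links $i\ne i'$ are assigned, then no sweep of period $i$ clashes with one of period $i'$, whatever the values of the unassigned blocks.

Condition 3 persists when other blocks are forgotten. Indeed, a clash of odd sweeps at $p\le c$ would imply $x_{i-1}=x_{i'-1}$, which Condition 1 excludes. All other clashes depend only on the two links and their hubs.

**Lemma 5.** *A routing with fewer than $2^{\ell-\kappa}$ hubs can be extended to any further hub. Every routing can be extended to any link whose two hubs are assigned.*

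*Proof.* A hub has $2^{\ell-\kappa}$ values that agree with $\rho$, so one of them is unused.

For link $i$, choose a uniformly random value that agrees with $\rho$. Any $b$ of its bits take prescribed values with probability at most $2^{\kappa-b}$. We have already excluded clashes of odd sweeps at $p\le c$. The table lists the other ways to clash with an assigned link $i'$, where $1\le e\le\ell$. The bounds on the number of candidates $i'$ follow from Condition 1.

| Sweeps, position | Condition on hubs | Candidates $i'$ | Prescribed bits of link $i$ |
|---|---|---|---|
| odd, $p=c+e$ | $x_{i-1}[{>}e]=x_{i'-1}[{>}e]$ | $\le 2^e$ | $c+e-1$ |
| even, $p\le c$ | none | $\le 2^\ell$ | $c+\ell-1$ |
| even, $p=c+e$ | $x_i[{<}e]=x_{i'}[{<}e]$ | $\le 2^{\ell-e+1}$ | $c+\ell-e$ |

In each row, a clash at the given position has probability at most $2^{\kappa+1-c}=2^{-q}\le 1/(4n)$. There are $2d\le2n$ choices of parity and position. Hence some value of the link avoids all clashes. ∎

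### 4.3 From Routings to Long Refutations

A *block tree* is a decision tree whose queries ask for the value of a whole block. The *height of $F$ under $\rho$* is the least height of a block tree that computes $F$ on all assignments agreeing with $\rho$.

We draw $\rho$ at random by choosing $\kappa$ positions and their values uniformly and independently in each block. Let $K=1+\kappa n(2n)^\kappa$. The following is a block version of the switching lemma of Segerlind, Buss, and Impagliazzo [2004], with restrictions in the style of Dantchev et al. [2020]. Appendix B contains the proof.

**Lemma 6.** *For every $\kappa$-DNF $F$ over the bits of the blocks and every integer $\lambda\ge1$, the height of $F$ under $\rho$ exceeds $K^\kappa\lambda$ with probability at most $2^{-\lambda}$.*

*Proof of Theorem 2.* Let $h=2^{\ell-\kappa-3}\ge 4$ and $\lambda=\lfloor h/K^\kappa\rfloor$. Since $2^q\le8n$ and $K\le(2n)^{\kappa+2}$, we have

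$$
h=2^{n-3q-4k-5}\ge\frac{2^n}{2^{14+4k}n^3}\qquad\text{and}\qquad K^\kappa\le(2n)^{8k^2}.
$$

Thus $h/K^\kappa\ge 2^n/(2^{26k^2}n^{11k^2})$, and so $\lambda\ge2^n/n^{12k^2}\ge 1$ for large $n$.

Suppose that a refutation has fewer than $2^\lambda$ lines, and evaluate its lines in $I_{\pi(z)}$. By Lemma 4(a), each term depends on at most $\kappa$ bits, so each line becomes a $\kappa$-DNF over finitely many bits. By Lemma 6, there is a restriction $\rho$ under which every line has a block tree of height at most $h$.

We walk backwards through the refutation. We maintain a routing with at most $2h+1$ hubs such that the current line is false on all its completions that agree with $\rho$. We start at $\bot$, with only $x_0$ assigned.

If the current line is derived from earlier lines, we run the block trees of its premises. Whenever an unassigned block is queried, we extend the routing by Lemma 5, assigning the hubs of a link first. This involves at most $6h+1<2^{\ell-\kappa}$ hubs in total. By soundness, one of the trees returns false, and we move to that premise. We keep only $x_0$, the blocks queried by its tree, and the hubs of the kept links. This restores the invariant.

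Eventually, we reach a $T$-basic line. Take the sweeps $j,j'$ from Lemma 4(b), and extend the routing to the links of their two periods. This needs at most four more hubs. Now these sweeps do not clash, so the line is true on all completions, a contradiction. ∎

## 5 Stronger Reasoning Procedures

In this section, we examine two natural responses to Theorem 2: letting the check count, and letting it learn nogoods with variables.

### 5.1 Limits of Counting

Cutting planes, the proof system behind pseudo-Boolean solving, has short proofs of the usual pigeonhole formulas. Over the vocabulary of $P_n$, it still needs doubly exponential length.

An *item formula* is a Boolean combination of $\mathit{lt}$ atoms, $\mathit{opp}$ atoms, and the $\mathit{pos}$ atoms of one item. For example, the bodies of the $\mathit{change}$ rule are item formulas. A *linear line* is a linear inequality, with arbitrary real coefficients, in the truth values of finitely many atoms and item formulas. Auxiliary variables that combine different items are not allowed here.

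**Theorem 3.** *For sufficiently large $n$ and odd $T\ge n$, every $T$-refutation consisting of linear lines has at least $2^{2^{n/8}/n}$ lines.*

We reduce to the following bound, which is essentially that of Beame and Whitmeyer [2025]. Appendix C proves it in the form we need.

**Lemma 7.** *Let $x$ and $y$ range over the vectors of a fixed length over an alphabet of size $Q\ge16$. Consider a sequence of sets of the form $\{(x,y)\mid\varphi(x)<\psi(y)\}$, with real-valued $\varphi$ and $\psi$, whose last member contains all pairs. Suppose that each set is contained either in the union of at most two earlier ones, or in $\{(x,y)\mid x_i=x_{i'},\ y_i=y_{i'}\}$ for some $i\ne i'$. Then the sequence has length at least $2^{\lfloor\sqrt Q/4\rfloor-1}$.*

*Proof of Theorem 3.* Let $b=\lfloor d/4\rfloor$. In Definition 4, set

$$
z_j=x_{2j-1}\;y_{2j-1}\;x_{2j}\;y_{2j}\;0^{d-4b},
$$

where all $x_i$ and $y_i$ now range over the $Q=2^b-1$ non-zero words of length $b$. By Lemma 4(a), every atom and every item formula depends on $x$ only or on $y$ only. Thus the pairs $(x,y)$ falsifying a linear line form a set as in Lemma 7. For a derived line, this set is contained in the union of the sets of its premises.

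A clash of sweeps $j,j'$ at $p>2b$ makes both $x$ and $y$ agree at the indices $2j-1$ and $2j'-1$. A clash at $p\le2b$ makes them agree at $2j-2$ and $2j'-2$. In this case $j,j'>1$, because $z_0=0^d$ and our words are non-zero. By Lemma 4(b), the $T$-basic lines therefore satisfy the hypothesis of Lemma 7 as well. The bound follows from $\sqrt Q=\Omega(2^{n/8}/n^{1/4})$. ∎

### 5.2 Nogoods with Variables

Learned nogoods can be generalised to non-ground constraints [Taupe et al., 2020] or shifted in time [Romero et al., 2024]. This motivates refutations whose lines contain variables.

**Definition 6.** A *lifted $T$-refutation* is a sequence of finite formulas with variables, over the signature of $P_n$, that ends in $\bot$. Each line either has only $T$-basic ground instances, or follows propositionally from instances $F_1\theta_1$ and $F_2\theta_2$ of earlier lines. Its *size* is the number of symbols in its lines and substitutions, with numerals written as terms.

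**Theorem 4.** *Let $n$, $T$, and $k$ be as in Theorem 2.*

*(a) If a lifted $T$-refutation has size $S$ and consists of $k$-DNFs with at most $v$ variables each, then*
$$(v+1)\log\big((n+7)(S+1)\big)\ge 2^n/n^{12k^2}.$$

*(b) If $T\ge2^{n+4}$, there is a lifted $T$-refutation of size $2^{O(n)}$ that consists of clauses with at most $2^{n+4}+1$ variables each.*

*(c) If $T\ge2^{n+4}$, there is a ground $T$-refutation that consists of $2^{O(n2^n)}$ clauses.*

For fixed $k$, the least number of variables that permits size $2^{O(n)}$ is thus $2^n$, up to a polynomial factor. Part (c) is the upper bound that accompanies Theorem 2.

*Proof.* (a) Let $D_i\le S$ be the number of symbols in the substitutions used after line $i$. Replace line $i$ by all its instances under ground terms with at most $D_i$ occurrences of $s$. Each instance of a derived line follows from the corresponding instances of $F_1\theta_1$ and $F_2\theta_2$, with leftover variables set to $0$. By the choice of the $D_i$, these instances appear earlier. As $P_n$ has $n+7$ constants, we obtain a $T$-refutation with at most

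$$
S\cdot\big((n+7)(S+1)\big)^v\tag{2}
$$

lines. Now apply Theorem 2.

(b) Order the items. For $u\in\{0,1\}^j$ with $j\le n+4$, let $u(N)$ be the conjunction of literals over $\mathit{pos}(\cdot,\mathit{east},N)$ saying that the first $j$ items are placed according to $u$. A *$u$-chain* on variables $N_1,\dots,N_m$ is the conjunction of all $u(N_i)$ and all $\mathit{lt}(N_i,N_{i'})$ with $i<i'$. Let $C_u$ be the nogood that excludes a $u$-chain on $2^{n+4-j}+1$ variables. We derive $C_u$ by downward induction on $j$. For $j=n+4$, all its ground instances are $T$-basic.

For $j<n+4$, let $H=2^{n+3-j}$. For $0\le\alpha,\beta\le H+1$ with $\alpha+\beta\le2H+1$, let $C_{u,\alpha,\beta}$ exclude the conjunction of:

- a $u0$-chain on $\alpha$ variables;
- a $u1$-chain on $\beta$ further variables;
- a $u$-chain on $2H+1-\alpha-\beta$ further variables; and
- all atoms $\mathit{lt}(N,M)$ with $N$ in one of the first two chains and $M$ in the third.

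If $\alpha$ or $\beta$ equals $H+1$, this nogood follows from $C_{u0}$ or $C_{u1}$. Otherwise, the third chain has a first variable $N$. Depending on the bank of item $j+1$ at time $N$, this variable extends the first or the second chain. So $C_{u,\alpha,\beta}$ follows from renamings of $C_{u,\alpha+1,\beta}$ and $C_{u,\alpha,\beta+1}$. In this way, we obtain $C_{u,0,0}=C_u$.

Finally, instantiate the nogood for the empty word with $0,\dots,2^{n+4}$, and resolve it with the $T$-basic atoms $\mathit{lt}(t,t')$. There are $2^{O(n)}$ lines and substitutions, each of size $2^{O(n)}$.

(c) Apply (2) to the refutation from (b). ∎

## 6 Conclusion

Discarding forbidden atoms can replace a step bound, but the check must then prove what the bound used to state. For the river crossing puzzle with $n$ stones, this raises the cost of grounding from $2^{O(n)}$ to at least $2^{2^n/n^{O(1)}}$, both for IsForbidden and for ground nogood learning. Better heuristics, learning schemes, or a later cut cannot close this gap. The obstacle lies in the inference method, since a check that knows the number of states has no difficulty.

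**Future Research Directions and Outlook.** Our results suggest complementing nogood-based checks with a static analysis that recognises redundancy rules and counts the states they range over. It would be useful to find a syntactic class of programs for which this yields step bounds automatically. On the side of lower bounds, we leave open whether $n/8$ in Theorem 3 can be raised to $n-o(n)$, and whether that theorem survives auxiliary variables that combine different items.

## A Proofs for Section 3

We complete the proof of Lemma 3, and first recall how IsForbidden works [Gerlach et al., 2024, Algorithm 1]. A call receives a set $L$ of ground literals. An atom $a$ is rejected if the call on $\{a\}$ succeeds.

1. The call extends $L$ to a set $L'$ by unit propagation on rule instances. It succeeds if $L'$ is contradictory.
2. Otherwise, it succeeds only if, for some atom $b\in L'$, all of the following recursive calls succeed. It branches over all replacements of *placeholders* by terms, and then over the rule instances with head $b$. Each branch adds some literals of the instance's body to $L'$.
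3. In these instances, a variable that is not fixed by the head ranges over the constants that the positive part of the program allows at its position. If functional terms can occur there, the variable becomes a placeholder, that is, a fresh constant.

*Proof of Lemma 3 for IsForbidden.* Let $\theta$ map all constants outside $P_n$ to the numeral $T$. We follow only the branches that replace placeholders by $T$. For each successful call, we derive the nogood $\neg\bigwedge L\theta$, by induction from the leaves of the recursion. We first derive $\neg\bigwedge L'\theta$.

- If $L'$ is contradictory, this nogood is a tautology.
- If $b$ is $\mathit{lose}$ or $\mathit{redundant}$, it follows from the $T$-basic formula $\neg b$.
- If $b=\mathit{winEnd}$, the recursive call adds at most an atom $\mathit{win}(\cdot)$ with a placeholder. Under $\theta$, this is the $T$-basic atom $\mathit{win}(T)$, which we resolve away.
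- In all other rules, the head fixes all time variables, so no placeholder is introduced. Let $B_1,\dots,B_j$ be the bodies of the inspected instances with head $b\theta$. They include every instance that can occur in a derivation of $b\theta$. As for (1), the 5-DNF $\neg b\theta\vee B_1\vee\dots\vee B_j$ is therefore $T$-basic. The nogood of the $i$-th recursive call implies $\neg(\bigwedge L'\theta\wedge B_i)$. We use these nogoods to remove the $B_i$, one per line.

Next, we resolve away the propagated literals in reverse order. Under $\theta$, the reason for each of them is a rule instance of $P_n$, and hence $T$-basic. This yields $\neg\bigwedge L\theta$.

At the root we obtain $\neg a_m$, which contradicts the $T$-basic atom $a_m$. We used a constant number of lines per call and per propagated literal. ∎

## B Proofs for Section 4

*Proof of Lemma 6.* Let $\Lambda=(2n)^\kappa$. Blocks have at most $n$ bits, so $\rho$ sets any $b\le\kappa$ given bits of a block to given values with probability at least $(2n)^{-b}$. Hence it makes a consistent term with at most $\kappa$ literals true with probability at least $1/\Lambda$.

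We show by induction on $j\le\kappa$ that, for all $\lambda\ge1$, the height of a $j$-DNF $F$ exceeds $(K^j-1)\lambda$ with probability at most $2^{-\lambda}$. This is clear for constant $F$, which covers $j=0$. So assume that all terms are consistent and non-empty. Choose a maximal set of terms no two of which touch a common block.

If this set has at least $\Lambda\lambda$ terms, then by independence $\rho$ makes one of them true, except with probability at most $(1-1/\Lambda)^{\Lambda\lambda}\le2^{-\lambda}$. The height is then $0$.

Otherwise, the chosen terms touch a set $U$ of at most $\kappa\Lambda\lambda$ blocks, which contain at most $(K-1)\lambda$ bits. By maximality, every term touches $U$. So each of the at most $2^{(K-1)\lambda}$ assignments to $U$ turns $F$ into a $(j-1)$-DNF. Apply the induction hypothesis to each of these, with $K\lambda$ in place of $\lambda$. Except with probability $2^{(K-1)\lambda}2^{-K\lambda}=2^{-\lambda}$, they all have height at most $(K^{j-1}-1)K\lambda$. Querying $U$ first then gives height at most

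$$
(K-1)\lambda+(K^j-K)\lambda=(K^j-1)\lambda. \qquad ∎
$$

## C Proofs for Section 5

The argument is the bottleneck counting of Haken and Cook [1999] and Sokolov [2023], as refined by Beame and Whitmeyer [2025].

*Proof of Lemma 7.* Let $w=2\lfloor\sqrt Q/4\rfloor$, so that $w\geq 2$ and $w^2\le Q/4$. A set $J$ of indices *covers* $(x,y)$ if $x_i=x_{i'}$ and $y_i=y_{i'}$ for some $i\ne i'$ in $J$.

We process the sets in order and maintain sets $X$ and $Y$ of surviving vectors, which initially contain all vectors. After a set $R$ is processed, the following holds.

> For each $x\in X$, a single set of at most $w$ indices covers all $(x,y)\in R$ with $y\in Y$. The same holds with the roles of $x$ and $y$ exchanged.

This property persists when $X$ and $Y$ shrink. When we reach $R=\{(x,y)\mid\varphi(x)<\psi(y)\}$, the hypothesis of the lemma gives the property with $2w$ in place of $w$. We simultaneously delete all vectors for which it fails with $w$.

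We claim that this deletes at most a fraction $2^{-w/2}$ of all vectors $x$. The case of $y$ is symmetric. Let $X$ and $Y$ be the sets before the deletion. For each $y\in Y$, fix a set $U(y)$ of at most $2w$ indices that covers all $(x,y)\in R$ with $x\in X$.

Given a deleted $x$, start with $J=\emptyset$ and repeat the following $w/2$ times. Among the $y\in Y$ for which $J$ does not cover $(x,y)$, let $y^*$ maximise $\psi$, with ties broken in a fixed way. Since $x$ is deleted and $|J|\le w$, one of these $y$ has $(x,y)\in R$. Hence $(x,y^*)\in R$. So some pair $\{i,i'\}\subseteq U(y^*)$ covers $(x,y^*)$, and this pair is not contained in $J$. Add it to $J$, and record its rank among the at most $2w^2$ pairs in $U(y^*)$.

The vector $y^*$ depends only on $J$ and the entries of $x$ on $J$. For a fixed sequence of ranks and a uniformly random $x$, each round thus demands an equality $x_i=x_{i'}$ that involves an entry not yet inspected. This equality has conditional probability $1/Q$. Summing over all sequences of ranks, the deleted fraction is at most $(2w^2/Q)^{w/2}\le2^{-w/2}$, as claimed.

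If there were fewer than $2^{w/2-1}$ sets, more than half of all $x$ and of all $y$ would survive. The last set contains all pairs. A surviving $x$ would therefore give at most $w$ indices on which every surviving $y$ has a repeated entry. But only a fraction of at most $w^2/(2Q)\le1/8$ of all $y$ has one, a contradiction. ∎
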